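\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}[1]{\langle {#1} \rangle}
\newcommand{\boxm}[1]{[{#1}]}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\PDL}{\mathtt{PDL}}
\newcommand{\CPDL}{\mathtt{CPDL}}
\newcommand{\IPDL}{\mathtt{IPDL}}
\newcommand{\ICPDL}{\mathtt{ICPDL}}
\newcommand{\NPDL}{\N\PDL}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Kr}{\mathfrak{N}}
\newcommand{\Tr}{\mathfrak{T}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Dia}{\mathrm{Dia}}
\newcommand{\voc}{\mathrm{voc}}
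\newcommand{\wt}{\mathrm{wt}}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qout}{\mathit{out}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\up}{{\uparrow}}
\newcommand{\EXP}{\textup{\textsc{exptime}}}
\newcommand{\TWOEXP}{\textup{\textsc{2exptime}}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cp}[2]{\{{#1}\triangleright{#2}\}}

\title[The Complexity of PDL with Program Costs]{The Complexity of Propositional Dynamic Logic with Program Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The logic $\NPDL$ of Manoorkar and Poiger extends Propositional Dynamic Logic by modalities that bound the cost of an execution by a natural number. Its satisfiability problem was known to lie between \EXP{} and \TWOEXP{}. We prove that it is \EXP-complete, even if the bounds are written in binary. The same holds when costs are vectors in $\N^d$, with the number $d$ of resources part of the input. We also determine the complexity of the extensions by converse and by intersection. With converse and binary bounds, the problem is \EXP-complete for one resource and \TWOEXP-complete for two or more. With intersection it is \TWOEXP-complete for any number of resources, with or without converse. Finally, from Craig interpolation for standard $\PDL$ we deduce Craig interpolation for all of these logics that do not have intersection.
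\end{abstract}

\maketitle

\section{Introduction}\label{section:Introduction}

\emph{Propositional Dynamic Logic} ($\PDL$) describes what can be reached by executing regular programs, and its satisfiability problem is \EXP-complete \cite{FL79,Pratt79,HKT00}. In order to describe also the \emph{cost} of an execution, Manoorkar and Poiger \cite{MP26} recently introduced the logic $\NPDL$. Its transitions are weighted by extended natural numbers, weights add up along executions, and the formula $\diam{\pi}^m\varphi$ says that some execution of $\pi$ of cost at most $m$ ends in a state satisfying $\varphi$.

They prove that $\NPDL$ is decidable, and give a \TWOEXP{} upper bound for $\NPDL$ and for its extension by converse, and a \textsc{3exptime} upper bound for its extension by intersection \cite[Theorem 3.12, Corollary 5.6, Remark 5.7]{MP26}. These bounds come from a translation whose size estimate is exponential in the \emph{value} of the largest index $m$, so as derived they concern indices written in unary. The main problem left open in \cite{MP26} is whether $\NPDL$ is in \EXP{}. The exact complexity of the two extensions is left open as well.

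In this article we solve these problems, for indices in unary and in binary. We do so for the more general logic $\N^d\PDL$, in which a cost is a vector recording the consumption of $d$ \emph{resources}, such as time and energy (Section~\ref{section:Logic}). The case $d=1$ is $\NPDL$. Our main result is the classification in Table~\ref{table:Main} (Theorem~\ref{theorem:Classification}). In particular, $\NPDL$ is \EXP-complete, and it stays so if we add \emph{either} converse \emph{or} arbitrarily many resources. For binary indices, adding converse \emph{and} a second resource raises the complexity by an exponential.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|cccc}
Additional & $d=1$ & fixed $d\geq2$ & fixed $d\geq2$ & $d$ in the input\\
constructs & either coding & unary & binary & either coding\\ \hline
none & \EXP & \EXP & \EXP & \EXP\\
converse & \EXP & \EXP & \TWOEXP & \TWOEXP\\
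intersection & \TWOEXP & \TWOEXP & \TWOEXP & \TWOEXP\\
both & \TWOEXP & \TWOEXP & \TWOEXP & \TWOEXP
\end{tabular}
\medskip
\caption{Satisfiability for $\N^d\PDL$ and its extensions. Every entry is a completeness result.}
\label{table:Main}
\end{table}

The \EXP{} bounds rest on a small model theorem (Section~\ref{section:Exptime}). Let $\varphi$ be a satisfiable formula without intersection, and let $N$ be the largest number in its indices. If $d=1$ or $\varphi$ has no converse, we show that $\varphi$ has a model with at most $(N+2)^{3d|\varphi|}$ states. For fixed length $|\varphi|$ and fixed $d$ this is polynomial in $N$, whereas the bound for $d=1$ in \cite[Corollary 3.8]{MP26} can be exponential in $N$. With two resources, the Fischer-Ladner closure can already have doubly exponentially many satisfiable types (Example~\ref{example:TwoResources}). We therefore record at each state the budgets that are \emph{left over from the box formulas asserted before}. On a branch of a tree these budgets are linearly ordered, whatever $d$ is, so one vector for each point of a program suffices.

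Converse destroys this linear order, and we use this to simulate alternating Turing machines with exponential space (Section~\ref{section:Converse}). For intersection we give a polynomial-time reduction to standard $\PDL$ with intersection and converse (Section~\ref{section:Intersection}). Lastly, we answer a further question of \cite{MP26} by proving \emph{Craig interpolation} for $\N^d\PDL$, with or without converse (Section~\ref{section:Interpolation}).

\textbf{Related Work.} The closest work is \cite{MP26}, from which we take the logic for $d=1$, including the semantics of converse and intersection. Our decision procedure follows the elimination method of Pratt \cite{Pratt79}, with programs presented as automata as in \cite{HS85}. For a \emph{single} quantity, it is known from temporal logic that binary upper bounds need not increase the complexity \cite{EMSS92,LWW07}, and the idea of keeping only the latest of several time-bounded obligations is familiar from real-time logics \cite{AFH96}. We combine this idea with regular programs and observe that, on trees, it applies to vectors as well. Several resources also appear in resource-bounded strategy logic \cite{ALNR10}, in linear-time logics with costs \cite{Zim15}, and in the resource-bounded $\PDL$ of \cite{LW26}, which has a different semantics and is studied there with respect to model checking. We use as black boxes the complexity of standard $\PDL$ with intersection \cite{LL05,GLL09} and Craig interpolation for standard $\PDL$ \cite{BGH26}. Interpolation for standard converse $\PDL$ was proved in \cite{KTV25}; our treatment of converse in Section~\ref{section:Interpolation} adapts an encoding of De Giacomo \cite{DG96}.

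\section{Propositional Dynamic Logic with Several Resources}\label{section:Logic}

In this section, we pass from numerical costs to vectors (Subsection~\ref{subsection:Frames}) and define the logics and decision problems to be studied (Subsection~\ref{subsection:Syntax}). For standard $\PDL$ we refer to \cite{HKT00}. We call its models \emph{Kripke models}.

\subsection{Cost Sets and Cost Frames}\label{subsection:Frames}

Let $d\geq1$. We order and add vectors in $\N^d$ componentwise, and write $\zero$ for the zero vector. Two executions may have incomparable costs, so instead of a least cost we work with the set of all sufficient budgets.

\begin{definition}[Cost frames]
A \emph{cost set} is an upward closed subset of $\N^d$. A \emph{cost frame} $\langle X,R\rangle$ is a set $X$ with a map $R$ that assigns a cost set $R(x,y)$ to each pair $(x,y)\in X^2$.
\end{definition}

We write $\up W$ for the upward closure of $W\subseteq\N^d$, and $\up w$ for $\up\{w\}$. If $A$ and $B$ are cost sets, then so is $A+B=\{v+w\mid v\in A,\ w\in B\}$. For $Y\subseteq X$, let $\Delta_Y(x,y)$ be $\N^d$ if $x=y\in Y$, and $\varnothing$ otherwise. Unions and intersections of cost frames on $X$ are taken pointwise, and
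\[
(R_1\circ R_2)(x,y)=\bigcup_{z\in X}\big(R_1(x,z)+R_2(z,y)\big),\qquad R^\ast=\bigcup_{k\geq0}R^{[k]},
\]
where $R^{[0]}=\Delta_X$ and $R^{[k+1]}=R\circ R^{[k]}$. The operation $\circ$ is associative, has unit $\Delta_X$, and distributes over arbitrary unions.

\subsection{Syntax and Semantics}\label{subsection:Syntax}

\begin{definition}[Formulas \& Programs]
The formulas and programs of $\N^d\ICPDL$ are given by
\begin{align*}
\varphi\ &::=\ \bot\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\diam{\pi}^m\varphi,\\
\pi\ &::=\ a\mid\pi\cup\pi\mid\pi;\pi\mid\pi^\ast\mid\varphi?\mid\pi^\smallsmile\mid\pi\cap\pi,
\end{align*}
where $p$ is a propositional variable, $a$ is an atomic program, and the \emph{index} $m$ is in $\N^d$. Omitting intersection gives $\N^d\CPDL$, omitting converse gives $\N^d\IPDL$, and omitting both gives $\N^d\PDL$. We put $\boxm{\pi}^m\varphi:=\neg\diam{\pi}^m\neg\varphi$.
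\end{definition}

\begin{definition}[Satisfaction]
A \emph{model} $\M=\langle X,\{R_a\}_a,\Val\rangle$ consists of a cost frame $\langle X,R_a\rangle$ for each atomic program $a$, and a valuation. Variables and Boolean connectives have their usual meaning, and
\[
\M,x\Vdash\diam{\pi}^m\varphi\quad\text{iff}\quad\text{there is $y$ with } m\in R_\pi(x,y)\text{ and }\M,y\Vdash\varphi.
\]
Choice, intersection, composition and iteration are interpreted by $\cup$, $\cap$, $\circ$ and $(\cdot)^\ast$. Moreover, $R_{\pi^\smallsmile}(x,y)=R_\pi(y,x)$ and $R_{\varphi?}=\Delta_{\{x\,\mid\,\M,x\Vdash\varphi\}}$.
\end{definition}

For $d=1$, the map $n\mapsto\up n$, $\infty\mapsto\varnothing$ is a bijection from $\N\cup\{\infty\}$ to the cost sets. It turns minimum, maximum and sum into $\cup$, $\cap$ and $+$. Hence $\N^1\PDL$ and its extensions are exactly $\NPDL$ and its extensions from \cite{MP26}.

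As $+$ is commutative, the usual equivalences push converse down to atomic programs in polynomial time. We assume throughout that this has been done, and we call the programs $a$ and $a^\smallsmile$ \emph{steps}. The \emph{length} $|\varphi|$ is the number of nodes of the syntax tree of $\varphi$, so indices do not contribute to it. We write $N(\varphi)$ for the largest entry of an index in $\varphi$, or $0$ if there is none. In the input of a decision problem, each index is a list of $d$ numbers in unary or in binary.

\begin{example}[Trading time for energy]\label{example:TwoResources}
Let $d=2$. Suppose that an action $a$ leads from $x$ to a $p$-state, and can do so using $i$ units of time and $N-i$ units of energy, for each $i$ in some set $I\subseteq\{0,\dots,N\}$. If there are no other transitions, then $\diam{a}^{(i,N-i)}p$ holds at $x$ exactly for $i\in I$. So these $N+1$ formulas are logically independent. All of them arise when the budget of $\diam{b;a}^{(N,N)}p$ is split between $b$ and $a$. A filtration through the Fischer-Ladner closure of this formula of size $O(\log N)$ can therefore have $2^{N+1}$ states or more. \hfill$\blacksquare$
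\end{example}

The lower bounds for the standard logics carry over as in \cite[Corollary 5.1]{MP26}.

\begin{proposition}\label{proposition:Embedding}
For every $d\geq1$, satisfiability is \EXP-hard for $\N^d\PDL$ and \TWOEXP-hard for $\N^d\IPDL$, even if all indices are $\zero$.
\end{proposition}
\begin{proof}
We have $\zero\in A+B$ if and only if $\zero\in A$ and $\zero\in B$. Hence the relations $\{(x,y)\mid\zero\in R_\pi(x,y)\}$ obey the standard clauses for all program constructs, and every Kripke model arises in this way. So putting the index $\zero$ on all modalities of a standard formula preserves and reflects satisfiability. It remains to recall that $\PDL$ is \EXP-hard \cite{FL79} and that $\PDL$ with intersection is \TWOEXP-hard \cite{LL05}.
\end{proof}

\section{Small Models and Exponential Time}\label{section:Exptime}

In this section, we prove the upper bounds for the logics without intersection. We describe executions as runs of automata (Subsection~\ref{subsection:Runs}) and build models out of \emph{budget profiles} (Subsection~\ref{subsection:Profiles}). We then show that few profiles are needed if $d=1$ or converse is absent (Subsection~\ref{subsection:Principal}), and search for a model by elimination (Subsection~\ref{subsection:Elimination}).

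Throughout, $\varphi$ is a formula of $\N^d\CPDL$, $N=N(\varphi)$, and $K=\{0,\dots,N\}^d$.

\subsection{Runs and Witnesses}\label{subsection:Runs}

Let $\Sub(\varphi)$ be the set of subformulas of $\varphi$, including those inside tests. Let $\Dia(\varphi)$ consist of those of the form $\delta=\diam{\pi_\delta}^{m_\delta}\psi_\delta$. A program $\pi$ is a regular expression whose letters are steps and tests, and we write $L(\pi)$ for its language. The standard construction of automata with $\varepsilon$-transitions gives an automaton $\mathcal{A}_\delta$ for $L(\pi_\delta)$, with one initial state $\qin_\delta$ and one final state $\qout_\delta$. It has at most two states for each node of $\pi_\delta$ outside the tested formulas. So the disjoint union $Q$ of the state sets of all $\mathcal{A}_\delta$ satisfies $|Q|\leq2|\varphi|$.

\begin{definition}[Runs]
A \emph{labelling} of a model $\M$ is a map $\lambda\colon X\to\mathcal{P}(\Sub(\varphi))$. There is a \emph{move} of cost $w$ from $(x,q)$ to $(y,q')$ if
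\begin{itemize}
\item there is a transition $q\xrightarrow{\ell}q'$ with $\ell$ a step and $w\in R_\ell(x,y)$, or
\item $x=y$, $w=\zero$, and there is a transition from $q$ to $q'$ labelled by $\varepsilon$ or by a test $\chi?$ with $\chi\in\lambda(x)$.
\end{itemize}
A \emph{run} is a finite, possibly empty, sequence of consecutive moves, and its cost is the sum of their costs. A \emph{witness} for $\delta$ at $x$ is a run of cost at most $m_\delta$ from $(x,\qin_\delta)$ to some $(y,\qout_\delta)$ with $\psi_\delta\in\lambda(y)$. Unless another labelling is specified, $\lambda(x)$ is the set of subformulas true at $x$.
\end{definition}

\begin{lemma}\label{lemma:Runs}
Let $\delta\in\Dia(\varphi)$. Suppose that $\chi\in\lambda(y)\Leftrightarrow\M,y\Vdash\chi$ for all states $y$ and all proper subformulas $\chi$ of $\delta$. Then $\M,x\Vdash\delta$ if and only if there is a witness for $\delta$ at $x$.
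\end{lemma}
\begin{proof}
For a word $u$ of steps and tests, let $R_u$ be the composition of the cost frames of its letters, with $R_\varepsilon=\Delta_X$. Since $\circ$ distributes over unions, induction on $\pi$ gives $R_\pi=\bigcup_{u\in L(\pi)}R_u$. Moreover, $m\in R_u(x,y)$ holds if and only if one can follow $u$ from $x$ to $y$, passing all its tests and choosing a vector from the cost set of each step, so that the chosen vectors sum to at most $m$. For $u\in L(\pi_\delta)$, these are exactly the runs of cost at most $m$ from $(x,\qin_\delta)$ to $(y,\qout_\delta)$.
\end{proof}

\subsection{Budget Profiles}\label{subsection:Profiles}

If $\delta$ is false at a state, then no run starting there may be completed to a witness. A profile records, for each $q\in Q$, the budgets that such runs have left when they arrive at the present state in $q$.

\begin{definition}[Profiles]\label{definition:Profiles}
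A \emph{profile} $s$ consists of a set $T_s\subseteq\Sub(\varphi)$ and a downward closed set $D_s(q)\subseteq K$ for each $q\in Q$, subject to the following conditions, where $\delta$ ranges over $\Dia(\varphi)$.
\begin{enumerate}[label=(P\arabic*)]
\item Membership in $T_s$ respects $\bot$, $\neg$ and $\wedge$ on $\Sub(\varphi)$.
\item If $\delta\notin T_s$, then $m_\delta\in D_s(\qin_\delta)$.
\item If $\psi_\delta\in T_s$, then $D_s(\qout_\delta)=\varnothing$.
\item If there is a transition from $q$ to $q'$ labelled by $\varepsilon$ or by $\chi?$ with $\chi\in T_s$, then $D_s(q)\subseteq D_s(q')$.
\end{enumerate}
The profile is \emph{principal} if each $D_s(q)$ is empty or has a greatest element.
\end{definition}

For $D\subseteq K$ and $w\in\N^d$, put $D\ominus w=\{r\in\N^d\mid r+w\in D\}$. If $D$ is downward closed and $w\leq w'$, then $D\ominus w'\subseteq D\ominus w$. Hence the sets $R^S_a(s,t)$ below are cost sets.

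\begin{definition}[Profile models]\label{definition:ProfileModel}
Let $S$ be a set of profiles. The model $\M_S$ has state set $S$, and $p$ is true at $s$ if $p\in T_s$. We let $w\in R^S_a(s,t)$ if and only if
\begin{enumerate}[label=(E\arabic*)]
\item $D_s(q)\ominus w\subseteq D_t(q')$ for all transitions $q\xrightarrow{a}q'$, and
\item $D_t(q)\ominus w\subseteq D_s(q')$ for all transitions $q\xrightarrow{a^\smallsmile}q'$.
\end{enumerate}
Runs in $\M_S$ always refer to the labelling $s\mapsto T_s$. We call $S$ \emph{fulfilled} if, for all $s\in S$ and $\delta\in T_s\cap\Dia(\varphi)$, there is a witness for $\delta$ at $s$ in $\M_S$.
\end{definition}

\begin{lemma}[Truth Lemma]\label{lemma:Truth}
If $S$ is fulfilled, then $\M_S,s\Vdash\chi\Leftrightarrow\chi\in T_s$ for all $s\in S$ and $\chi\in\Sub(\varphi)$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. Variables and Boolean connectives are covered by the definition of $\M_S$ and by (P1). Let $\chi=\delta\in\Dia(\varphi)$. By the inductive hypothesis and Lemma~\ref{lemma:Runs}, $\delta$ is true at $s$ if and only if it has a witness at $s$. If $\delta\in T_s$, it has one because $S$ is fulfilled.

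Suppose that $\delta\notin T_s$ and that there is a witness $(s_0,q_0),\dots,(s_k,q_k)$ at $s=s_0$. Let $c_j\leq m_\delta$ be the cost of its first $j$ moves. We claim that
\[
m_\delta-c_j\in D_{s_j}(q_j)\qquad\text{for } j=0,\dots,k.
\]
For $j=0$ this is (P2). Moves along $\varepsilon$ or a test preserve it by (P4). A move of cost $w$ along a step satisfies $D_{s_j}(q_j)\ominus w\subseteq D_{s_{j+1}}(q_{j+1})$. For a step $a$, this is (E1) for the pair $(s_j,s_{j+1})$. For a step $a^\smallsmile$, it is (E2) for the pair $(s_{j+1},s_j)$. So such moves preserve the claim as well. It follows that $D_{s_k}(\qout_\delta)\neq\varnothing$ although $\psi_\delta\in T_{s_k}$, contradicting (P3).
\end{proof}

Conversely, every model gives rise to a fulfilled set.

\begin{definition}[Profile of a state]\label{definition:StateProfile}
Let $x$ be a state of a model $\M$. Let $T_x$ be the set of subformulas of $\varphi$ true at $x$. For a state $q$ of $\mathcal{A}_\delta$, let $D_x(q)$ be the set of all $r\in\N^d$ such that, for some $y$ with $\M,y\not\Vdash\delta$, there is a run from $(y,\qin_\delta)$ to $(x,q)$ whose cost $c$ satisfies $c+r\leq m_\delta$. We put $s(x)=(T_x,D_x)$.
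\end{definition}

\begin{lemma}\label{lemma:Realized}
Each $s(x)$ is a profile, and the set $S=\{s(x)\mid x\in X\}$ is fulfilled.
\end{lemma}
\begin{proof}
Clearly $D_x(q)$ is a downward closed subset of $K$, and (P1) holds. The empty run gives (P2), and extending a run by a move of cost $\zero$ gives (P4). If (P3) failed, there would be a witness for $\delta$ at a state where $\delta$ is false, contrary to Lemma~\ref{lemma:Runs}.

Next we show that $R_a(x,y)\subseteq R^S_a(s(x),s(y))$. Let $w\in R_a(x,y)$. For (E1), let $q\xrightarrow{a}q'$ be a transition of $\mathcal{A}_\delta$, and suppose that $r+w\in D_x(q)$ because of a run of cost $c$. Appending the move of cost $w$ to $(y,q')$ gives a run of cost $c+w$, and $c+w+r\leq m_\delta$. Thus $r\in D_y(q')$. Since $w\in R_{a^\smallsmile}(y,x)$, the same argument with $x$ and $y$ exchanged proves (E2).

Consequently the map $x\mapsto s(x)$ sends witnesses in $\M$ to witnesses in $\M_S$. By Lemma~\ref{lemma:Runs}, every $\delta\in T_x\cap\Dia(\varphi)$ has a witness at $x$ in $\M$. So $S$ is fulfilled.
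\end{proof}

\subsection{Principal Profiles}\label{subsection:Principal}

For $d=1$ all profiles are principal, because $K$ is a finite chain. For larger $d$ the profiles of an arbitrary model need not be principal. In the absence of converse, unravelling makes them so.

\begin{definition}[Tree models]
A \emph{tree model} is a model whose states are the nodes of a rooted tree, where the edge from a node $x$ to a child $y$ carries one atomic program $a$ and one vector $w$, and $R_a(x,y)=\up w$. All other cost sets of atomic programs are empty. If $y$ lies on the branch from the root to $x$, then $\wt(y,x)$ denotes the sum of the vectors on the edges between $y$ and $x$.
\end{definition}

\begin{lemma}\label{lemma:Tree}
Every satisfiable formula of $\N^d\PDL$ is true at the root of a tree model.
\end{lemma}
\begin{proof}
Let $\M,x_0\Vdash\varphi$. Take as nodes the finite sequences
\[
x_0\,(a_1,w_1,x_1)\cdots(a_k,w_k,x_k)\qquad\text{with } w_j\in R_{a_j}(x_{j-1},x_j)\text{ for all } j.
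\]
Such a node satisfies the same variables as its last state $x_k$, and if $k\geq1$ the edge into it carries $a_k$ and $w_k$. We show by induction that it also satisfies the same subformulas of $\varphi$ as $x_k$. Only the case of $\delta\in\Dia(\varphi)$ needs an argument. Cost sets are upward closed, so a witness in the tree projects to a witness in $\M$ of the same cost. Conversely, a witness in $\M$ at $x_k$ lifts to the tree: for a move of cost $w$ along $a$ to a state $y$, append $(a,w,y)$ to the current node. Now apply Lemma~\ref{lemma:Runs}.
\end{proof}

\begin{proposition}\label{proposition:Principal}
If $\varphi$ has no converse, then $s(x)$ is principal for every node $x$ of a tree model.
\end{proposition}
\begin{proof}
Let $q$ be a state of $\mathcal{A}_\delta$. Let $Y$ be the set of nodes $y$ such that $\delta$ is false at $y$ and there is a run from $(y,\qin_\delta)$ to $(x,q)$. If $Y$ is empty, so is $D_x(q)$.

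Suppose that $Y\neq\varnothing$. Runs never move towards the root, so $Y$ lies on the branch from the root to $x$. Let $y_0$ be the member of $Y$ closest to $x$. A run from $y\in Y$ to $x$ crosses each edge between these nodes exactly once, and crosses no other edge. Its cost is therefore at least $\wt(y,x)$, and $\wt(y,x)\geq\wt(y_0,x)$. On the other hand, take a run from $(y_0,\qin_\delta)$ to $(x,q)$ and lower the cost of each move along an edge to the vector on that edge. This gives a run of cost exactly $\wt(y_0,x)$. Hence
\[
D_x(q)=\{r\in\N^d\mid \wt(y_0,x)+r\leq m_\delta\},
\]
which is empty or has the greatest element $m_\delta-\wt(y_0,x)$.
\end{proof}

\subsection{Elimination of Profiles}\label{subsection:Elimination}

We can now prove the central result of this section.

\begin{theorem}[Small Model Theorem]\label{theorem:SmallModel}
For a formula $\varphi$ of $\N^d\CPDL$ with $N=N(\varphi)$, let
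\[
B(\varphi)=\begin{cases}(N+2)^{3d|\varphi|}&\text{if $d=1$ or $\varphi$ has no converse,}\\ 2^{3|\varphi|(N+1)^d}&\text{otherwise.}\end{cases}
\]
If $\varphi$ is satisfiable, then it has a model with at most $B(\varphi)$ states. Satisfiability is decidable, uniformly in $d$, in time polynomial in $B(\varphi)$ and the size of the input.
\end{theorem}
\begin{proof}
In the first case let $P$ be the set of principal profiles, so that
\[
|P|\leq2^{|\varphi|}\big((N+1)^d+1\big)^{2|\varphi|}\leq B(\varphi).
\]
In the second case let $P$ be the set of all profiles, so that $|P|\leq2^{|\varphi|}\,2^{2|\varphi|(N+1)^d}\leq B(\varphi)$. In both cases $|K|\leq B(\varphi)$.

We claim that $\varphi$ is satisfiable if and only if some fulfilled $S\subseteq P$ has a member $s$ with $\varphi\in T_s$. If there is such an $S$, then $\M_S$ is a model of $\varphi$ by Lemma~\ref{lemma:Truth}. Conversely, apply Lemma~\ref{lemma:Realized} to a model of $\varphi$. If $\varphi$ has converse, then $P$ contains all profiles and any model will do. If $\varphi$ has no converse, choose a tree model by Lemma~\ref{lemma:Tree}; its profiles lie in $P$ by Proposition~\ref{proposition:Principal}. This proves the claim and the bound on the size of models.

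The algorithm starts with $S=P$. As long as there are $s\in S$ and $\delta\in T_s\cap\Dia(\varphi)$ such that $\delta$ has no witness at $s$ in $\M_S$, it removes such an $s$ from $S$. The final set is fulfilled. The cost sets $R^S_a(s,t)$ depend only on $s$ and $t$, so a witness within a subset of $S$ is also a witness in $\M_S$. Hence no member of a fulfilled subset of $P$ is ever removed. By the claim, $\varphi$ is satisfiable if and only if $\varphi\in T_s$ for some $s$ in the final set.

We list $P$ by checking (P1)--(P4) for each of the candidates counted above. There are at most $|P|$ removals. The existence of a witness is a reachability question in the graph on $S\times Q\times K$ that has an edge from $(s,q,c)$ to $(t,q',c')$ when $c\leq c'$ and there is a move of cost $c'-c$ from $(s,q)$ to $(t,q')$. Each edge is determined, using (E1) and (E2), in time polynomial in $|K|$ and the size of the input. The time bound follows.
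\end{proof}

\begin{corollary}[Exponential time]\label{corollary:Exptime}
Satisfiability is \EXP-complete for
\begin{enumerate}
\item $\N^d\PDL$ with binary or unary indices, where $d$ is fixed or part of the input;
\item $\N^1\CPDL$ with binary or unary indices;
\item $\N^d\CPDL$ with unary indices, for each fixed $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (1) and (2), each of $d$, $|\varphi|$ and $\log(N+2)$ is at most linear in the size of the input. In (3), $(N+1)^d$ is polynomial in that size. So $\log B(\varphi)$ is polynomial in all three cases. Hardness is Proposition~\ref{proposition:Embedding}.
\end{proof}

\begin{remark}[Bounded weights]
For $d=1$ we have $D\ominus(N+1)=\varnothing$ for all $D\subseteq K$. So all weights of atomic programs in $\M_S$ are at most $N+1$, as in the cut-off models of \cite[Subsection 3.3]{MP26}.
\end{remark}

\section{Converse with Two Resources}\label{section:Converse}

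In this section, we prove the \TWOEXP{} lower bounds for $\N^d\CPDL$. With converse, a program can spend resources on a detour and return to where it was. We use this to compare binary addresses (Subsection~\ref{subsection:Addresses}) and then to encode computations (Subsection~\ref{subsection:Machines}).

\subsection{Comparing Addresses}\label{subsection:Addresses}

Let $n\geq1$ and $L=2^n$. An \emph{address} is a number $i<L$, and $i_k$ is its bit of weight $2^k$. We choose vectors $g_{k,\beta}$, for $k<n$ and $\beta\in\{0,1\}$, in one of two ways.
\begin{enumerate}[label=(\Alph*)]
\item $d=2$, with $g_{k,1}=(2^k,0)$ and $g_{k,0}=(0,2^k)$.
\item $d=2n$, and the $g_{k,\beta}$ are the $2n$ unit vectors.
\end{enumerate}
In both cases we put
\[
M=2\sum_{k<n}(g_{k,0}+g_{k,1}),\qquad c(i,j)=2\sum_{k<n}(g_{k,i_k}+g_{k,1-j_k}).
\]
Two opposite upper bounds amount to an equality, as in the usual hardness proof for shortest paths under a weight constraint \cite{GJ79}.

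\begin{lemma}\label{lemma:Addresses}
We have $c(i,j)\leq M$ if and only if $i=j$.
\end{lemma}
\begin{proof}
Clearly $c(i,i)=M$. In case (A), $c(i,j)=M+2(i-j,\,j-i)$. In case (B), all entries of $M$ are $2$, and if $i_k\neq j_k$ then $c(i,j)\geq4g_{k,i_k}$.
\end{proof}

The address of a state is given by variables $p_0,\dots,p_{n-1}$. Take atomic programs $u_{k,\beta}$, and let $t_{k,\beta}=u_{k,\beta};u_{k,\beta}^\smallsmile$. The programs $\mathsf{pay}$ and $\overline{\mathsf{pay}}$ are the sequential compositions, over $k=0,\dots,n-1$, of
\[
(p_k?;t_{k,1})\cup(\neg p_k?;t_{k,0})\qquad\text{and}\qquad(p_k?;t_{k,0})\cup(\neg p_k?;t_{k,1}),
\]
respectively. If each $t_{k,\beta}$ is executed by returning to the same state at cost $2g_{k,\beta}$, then $\mathsf{pay}$ at address $i$ and $\overline{\mathsf{pay}}$ at address $j$ cost $c(i,j)$ together.

\subsection{Encoding Alternating Machines}\label{subsection:Machines}

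\begin{theorem}[Lower Bound]\label{theorem:Lower}
Satisfiability for $\N^d\CPDL$ is \TWOEXP-hard for each fixed $d\geq2$ if indices are binary. If $d$ is part of the input, it is \TWOEXP-hard even when all entries of indices are at most $2$.
\end{theorem}
\begin{proof}
Every language in \TWOEXP{} is decided by a one-tape alternating Turing machine that uses exponential space and halts on all computation paths \cite{CKS81}. Fix such a machine and an input $v$. For a suitable $n$ polynomial in $|v|$, we write the configurations reachable from the initial one, $C_v$, as words $C(0)\cdots C(L-1)$ over a fixed alphabet $\Gamma$. The letter at the head position includes the machine state, and $C(0)=C(L-1)=\#$ is a marker that the head never visits. Each configuration is accepting, rejecting, existential or universal. We may assume that a configuration $C$ of the last two kinds has two successors $C^0$ and $C^1$, given by two deterministic transition functions. So there are maps $\nu_0,\nu_1\colon\Gamma^3\to\Gamma$ with
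\[
C^e(i)=\nu_e\big(C(i-1),C(i),C(i+1)\big)\qquad\text{for } 0<i<L-1.
\]
Call a set of reachable configurations \emph{winning} if it contains $C_v$, no rejecting configuration, both successors of each universal member, and some successor of each existential member. Since all computation paths halt, $v$ is accepted if and only if there is a winning set.

\textbf{The formula.} We use the letters of $\Gamma$ as additional variables. The atomic program $a$ leads to the next cell, and $b_0,b_1$ lead to the successor configurations. Modalities without an index have index $\zero$. The formulas $\mathsf{first}$ and $\mathsf{last}$ say that the address is $0$ and $L-1$, respectively. The formulas $\mathsf{rej}$, $\mathsf{ex}$ and $\mathsf{un}$ are the disjunctions of the letters with a rejecting, existential and universal state. Let $\iota_k=\neg(p_k\leftrightarrow\bigwedge_{j<k}p_j)$, which is bit $k$ of the next address. Let $H$ be the conjunction of the following formulas.
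\begin{enumerate}[label=(H\arabic*)]
\item Exactly one letter of $\Gamma$ holds, $(\mathsf{first}\vee\mathsf{last})\to\#$, and $\boxm{b_0\cup b_1}\mathsf{first}$.
\item $\neg\mathsf{last}\to\big(\diam{a}\top\wedge\bigwedge_{k<n}((\iota_k\to\boxm{a}p_k)\wedge(\neg\iota_k\to\boxm{a}\neg p_k))\big)$.
\item $\diam{u_{k,\beta}}^{g_{k,\beta}}\top$, for all $k$ and $\beta$.
\item $\neg\mathsf{rej}$, together with
\begin{align*}
\mathsf{ex}&\to\boxm{a^\ast}\big(\mathsf{last}\to(\diam{b_0}\top\vee\diam{b_1}\top)\big),\\
\mathsf{un}&\to\boxm{a^\ast}\big(\mathsf{last}\to(\diam{b_0}\top\wedge\diam{b_1}\top)\big).
\end{align*}
\item For all $\gamma_1,\gamma_2,\gamma_3\in\Gamma$ and $e\in\{0,1\}$,
\[
\big(\diam{a^\smallsmile}\gamma_1\wedge\gamma_2\wedge\diam{a}\gamma_3\big)\to\boxm{\mathsf{pay};a^\ast;b_e;a^\ast;\overline{\mathsf{pay}}}^M\,\nu_e(\gamma_1,\gamma_2,\gamma_3).
\]
\end{enumerate}
Let $\eta$ be a propositional formula saying that, if the address is $i$, then $C_v(i)$ holds. It can be chosen of polynomial size, since all but $O(|v|+1)$ cells of $C_v$ are blank. Put
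\[
\varphi_v=\mathsf{first}\wedge\boxm{a^\ast}\eta\wedge\boxm{(a\cup b_0\cup b_1)^\ast}H.
\]
With choice (A), padded with zeros if $d>2$, this formula is computable in polynomial time when indices are binary. With choice (B), it is computable in polynomial time and all entries of its indices are at most $2$. It remains to show that $\varphi_v$ is satisfiable if and only if there is a winning set.

\textbf{From a winning set to a model.} Let $W$ be winning. Take the states $(C,i)$ with $C\in W$ and $i<L$, where $(C,i)$ has address $i$ and letter $C(i)$. There are transitions with cost set $\N^d$ along $a$ from $(C,i)$ to $(C,i+1)$, and along $b_e$ from $(C,L-1)$ to $(C^e,0)$ whenever $C^e$ is defined and lies in $W$. Each state has a $u_{k,\beta}$-loop with cost set $\up g_{k,\beta}$. There are no other transitions.

Then (H1)--(H4) hold everywhere. The premise of (H5) can hold at $(C,i)$ only if $0<i<L-1$ and $\gamma_1,\gamma_2,\gamma_3$ are the letters of $C$ at $i-1,i,i+1$. The program in (H5) leads from $(C,i)$ only to states $(C^e,j)$, with cost set $\up c(i,j)$. By Lemma~\ref{lemma:Addresses}, the budget $M$ suffices only for $j=i$. So (H5) holds everywhere too, and $\varphi_v$ is true at $(C_v,0)$.

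\textbf{From a model to a winning set.} Let $\M,x\Vdash\varphi_v$. Let $Z$ be the set of states reachable from $x$ along $a$, $b_0$ and $b_1$ at cost $\zero$, so that $H$ holds throughout $Z$. A \emph{row} is a sequence $x_0,\dots,x_{L-1}$ in $Z$ such that $x_i$ has address $i$ and $\zero\in R_a(x_i,x_{i+1})$ for $i<L-1$. By (H2), each state in $Z$ with address $0$ starts a row. By (H1), each row spells a word over $\Gamma$ that begins and ends with $\#$. Let $W$ be the set of reachable configurations that are spelled by some row. A row starting at $x$ spells $C_v$, and by (H4) no member of $W$ is rejecting.

Let $x_0,\dots,x_{L-1}$ spell an existential or universal $C\in W$. Apply (H4) at the head position. For some $e$ in the existential case, and for both $e$ in the universal case, we get a state $y_0$ with $\zero\in R_{b_e}(x_{L-1},y_0)$. By (H1) it has address $0$, so it starts a row $y_0,\dots,y_{L-1}$. By (H3), at each state of $Z$ the program $t_{k,\beta}$ can be executed at cost $2g_{k,\beta}$ by going forth and back along one transition. Hence the program in (H5) leads from $x_i$ to $y_i$ within the budget $c(i,i)=M$. For $0<i<L-1$, it follows from (H5) that $y_i$ has the letter $C^e(i)$. So the new row spells $C^e$, and $W$ is winning.
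\end{proof}

\section{Intersection}\label{section:Intersection}

In this section, we reduce $\N^d\ICPDL$ in polynomial time to standard $\PDL$ with intersection and converse ($\ICPDL$). Each state is replaced by a cluster of copies that store the remaining budget (Subsection~\ref{subsection:Registers}). The translation then commutes with choice, composition and intersection, so no subprogram has to be duplicated (Subsection~\ref{subsection:Translation}).

\subsection{Storing Budgets in States}\label{subsection:Registers}

Fix a formula $\varphi$ of $\N^d\ICPDL$. Let $n\geq1$ be least with $2^n>N(\varphi)$, and let $V=\{0,\dots,2^n-1\}^d$. We use three \emph{registers} $\rb$, $\rw$ and $\rr$, for budget, weight and remainder. A register $\mathsf{u}$ is a list of fresh variables $\mathsf{u}_1,\dots,\mathsf{u}_{dn}$. At a state $z$ of a Kripke model it encodes a vector $\mathsf{u}(z)\in V$ in binary. Let $e$ be a fresh atomic program, and let $E=(e\cup e^\smallsmile)^\ast$. We write $z\xrightarrow{\alpha}z'$ if the standard program $\alpha$ relates $z$ to $z'$.

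\begin{definition}[Representations]\label{definition:Representation}
A Kripke model $\Kr$ \emph{represents} a model $\M$, via a map $z\mapsto[z]$ from the states of $\Kr$ to those of $\M$, if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item $z\xrightarrow{E}z'$ if and only if $[z]=[z']$.
\item For each state $x$ of $\M$, every triple in $V^3$ equals $(\rb(z),\rw(z),\rr(z))$ for some $z$ with $[z]=x$.
\item The states $z$ and $[z]$ agree on the variables of $\varphi$.
\item For each atomic program $a$ of $\varphi$, we have $R_a(x,y)\cap V=(\up W_a(x,y))\cap V$, where
\[
W_a(x,y)=\{\rw(z)\mid z\xrightarrow{a}z',\ [z]=x,\ [z']=y\}.
\]
\end{enumerate}
We also put $W_{a^\smallsmile}(x,y)=W_a(y,x)$.
\end{definition}

As in \cite{LL05}, intersection allows us to compare the two ends of an execution bit by bit. For a program $\alpha$ and variables $p,p'$, let $\alpha\cp{p}{p'}=(p?;\alpha;p'?)\cup(\neg p?;\alpha;\neg p'?)$. For registers $\mathsf{u},\mathsf{v}$, let $\alpha\cp{\mathsf{u}}{\mathsf{v}}=\bigcap_{j}\alpha\cp{\mathsf{u}_j}{\mathsf{v}_j}$. This program relates $z$ to $z'$ exactly if $z\xrightarrow{\alpha}z'$ and $\mathsf{u}(z)=\mathsf{v}(z')$.

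Let $\mathsf{sum}$ be a propositional formula expressing $\rb=\rw+\rr$ in $\N^d$. There is one of size polynomial in $dn$. Indeed, when numbers with bits $x_i$ and $y_i$ are added, the carry into position $j$ is $\bigvee_{i<j}(x_i\wedge y_i\wedge\bigwedge_{i<k<j}(x_k\vee y_k))$. This lets us specify each bit of the sum and forbid a carry into position $n$. Now define
\begin{align*}
\mathsf{spend}(\alpha)&=E\cp{\rb}{\rb};\ \mathsf{sum}?;\ \alpha\cp{\rr}{\rb}, & \mathsf{drop}&=\mathsf{spend}(E),\\
\mathsf{go}_a&=E\cp{\rw}{\rw};\ a;\ E, & \mathsf{go}_{a^\smallsmile}&=(E;a^\smallsmile)\cp{\rw}{\rw};\ E.
\end{align*}
Differences of vectors are taken in $\mathbb{Z}^d$. So if a difference lies in a subset of $\N^d$, it is in particular non-negative.

\begin{lemma}\label{lemma:Spend}
If $\Kr$ represents $\M$ and $\ell$ is a step of $\varphi$, then
\begin{enumerate}
\item $z\xrightarrow{\mathsf{drop}}z'$ if and only if $[z]=[z']$ and $\rb(z')\leq\rb(z)$;
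\item $z\xrightarrow{\mathsf{spend}(\mathsf{go}_\ell)}z'$ if and only if $\rb(z)-\rb(z')\in W_\ell([z],[z'])$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R1), $\mathsf{spend}(\alpha)$ relates $z$ to $z'$ if and only if $z_1\xrightarrow{\alpha}z'$ for some $z_1$ with
\[
[z_1]=[z],\qquad\rb(z_1)=\rb(z),\qquad\rr(z_1)=\rb(z'),\qquad\rw(z_1)=\rb(z)-\rb(z').
\]
By (R2), a state $z_1$ satisfying these four equations exists exactly if $\rb(z')\leq\rb(z)$. Taking $\alpha=E$ gives (1). For (2), note that $z_1\xrightarrow{\mathsf{go}_\ell}z'$ holds if and only if $\rw(z_1)\in W_\ell([z_1],[z'])$, by (R1) and the definition of $W_\ell$.
\end{proof}

\subsection{A Polynomial Translation}\label{subsection:Translation}

\begin{definition}[Translation]
The translation $\tau$ of subformulas and subprograms of $\varphi$ fixes variables and $\bot$, and commutes with $\neg$, $\wedge$, choice, composition and intersection. The remaining clauses, in which $\ell$ is a step, are
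\begin{align*}
\tau(\ell)&=\mathsf{spend}(\mathsf{go}_\ell);\mathsf{drop}, & \tau(\chi?)&=\tau(\chi)?;\mathsf{drop},\\
\tau(\pi^\ast)&=\mathsf{drop}\cup\tau(\pi)^\ast, & \tau(\diam{\pi}^m\chi)&=\diam{E;(\rb=m)?;\tau(\pi)}\tau(\chi).
\end{align*}
Here $\rb=m$ is the conjunction of literals that describes $m$.
\end{definition}

\begin{proposition}\label{proposition:Translation}
If $\Kr$ represents $\M$, then for all subformulas $\chi$ and subprograms $\pi$ of $\varphi$:
\begin{enumerate}[label=(\roman*)]
\item $\Kr,z\Vdash\tau(\chi)$ if and only if $\M,[z]\Vdash\chi$;
\item $z\xrightarrow{\tau(\pi)}z'$ if and only if $\rb(z)-\rb(z')\in R_\pi([z],[z'])$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove both statements by simultaneous induction.

\textbf{Formula induction.} Variables are covered by (R3), and the Boolean cases are immediate. By (R1), (R2) and the inductive hypotheses, $\tau(\diam{\pi}^m\chi)$ holds at $z$ if and only if there are $y$ and $r\in V$ with $m-r\in R_\pi([z],y)$ and $\M,y\Vdash\chi$. As cost sets are upward closed, we may take $r=\zero$. So this is equivalent to $\M,[z]\Vdash\diam{\pi}^m\chi$.

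\textbf{Program induction.} Write $c=\rb(z)-\rb(z')$, and note that $c\in V$ whenever $c\geq\zero$. Choice and intersection are immediate. Tests follow from (i) and Lemma~\ref{lemma:Spend}(1).

\emph{$\bullet$ Case $\ell$}: By Lemma~\ref{lemma:Spend} and (R2), $\tau(\ell)$ relates $z$ to $z'$ if and only if $w\leq c$ for some $w\in W_\ell([z],[z'])$. By (R4), this means $c\in R_\ell([z],[z'])$.

\emph{$\bullet$ Case $\pi_1;\pi_2$}: If $z\xrightarrow{\tau(\pi_1)}z_1\xrightarrow{\tau(\pi_2)}z'$, then $c$ is the sum of $\rb(z)-\rb(z_1)\in R_{\pi_1}([z],[z_1])$ and $\rb(z_1)-\rb(z')\in R_{\pi_2}([z_1],[z'])$. Conversely, let $c=c_1+c_2$ with $c_1\in R_{\pi_1}([z],y)$ and $c_2\in R_{\pi_2}(y,[z'])$. The vector $\rb(z)-c_1$ lies between $\rb(z')$ and $\rb(z)$, hence in $V$. By (R2) there is $z_1$ with $[z_1]=y$ and $\rb(z_1)=\rb(z)-c_1$. Then $z\xrightarrow{\tau(\pi_1)}z_1\xrightarrow{\tau(\pi_2)}z'$.

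\emph{$\bullet$ Case $\pi^\ast$}: For $k\geq1$, repeating the previous argument shows that $k$ consecutive executions of $\tau(\pi)$ can lead from $z$ to $z'$ exactly if $c\in R_\pi^{[k]}([z],[z'])$. By Lemma~\ref{lemma:Spend}(1), the program $\mathsf{drop}$ corresponds to $R_\pi^{[0]}$ in the same way, and it contains the identity relation.
\end{proof}

\begin{theorem}[Upper Bound]\label{theorem:Upper}
Satisfiability for $\N^d\ICPDL$, with binary indices and $d$ part of the input, reduces in polynomial time to satisfiability for $\ICPDL$. In particular, it is in \TWOEXP{}.
\end{theorem}
\begin{proof}
Let $U$ be the iteration of the union of $e$, the atomic programs of $\varphi$, and their converses. For a register variable $f$, let
\[
\mathsf{flip}_f=\big((f?;e;\neg f?)\cup(\neg f?;e;f?)\big)\cap\bigcap_{f'\neq f}e\cp{f'}{f'},
\]
where $f'$ ranges over the other variables of all three registers. With $p$ ranging over the variables of $\varphi$, let
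\[
\mathsf{rep}=\boxm{U}\Big(\bigwedge_f\diam{\mathsf{flip}_f}\top\wedge\bigwedge_p\big((p\to\boxm{e}p)\wedge(\neg p\to\boxm{e}\neg p)\big)\Big).
\]
The formula $\mathsf{rep}\wedge\tau(\varphi)$ is computable in polynomial time, since $\tau$ adds to each node of $\varphi$ an expression of size polynomial in $dn$. We show that it is satisfiable if and only if $\varphi$ is.

Let $\M$ be a model of $\varphi$. Define $\Kr$ on $X\times V^3$, where $[z]$ is the first component of $z$ and the other components are the register values. Interpret the variables of $\varphi$ by (R3). Let $z\xrightarrow{e}z'$ if $[z]=[z']$, and let $z\xrightarrow{a}z'$ if $\rw(z)\in R_a([z],[z'])$. Then $W_a(x,y)=R_a(x,y)\cap V$, so $\Kr$ represents $\M$. The formula $\mathsf{rep}$ holds everywhere, and $\tau(\varphi)$ holds somewhere by Proposition~\ref{proposition:Translation}.

Conversely, let $\Kr,z_0\Vdash\mathsf{rep}\wedge\tau(\varphi)$. We may discard all states not reachable from $z_0$ by $U$, since no program in this formula leads to them. The program $E$ denotes an equivalence relation, and we let $[z]$ be the class of $z$. By $\mathsf{rep}$, the variables of $\varphi$ are constant on each class. Also by $\mathsf{rep}$, any single register bit can be flipped within a class, which gives (R2). Define a model $\M$ on the set of classes by (R3) and by $R_a(x,y)=\up W_a(x,y)$. Then $\Kr$ represents $\M$, so $\M,[z_0]\Vdash\varphi$.

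The last assertion holds because satisfiability for $\ICPDL$ is in \TWOEXP{} \cite{GLL09}.
\end{proof}

This completes the proof of our main result.

\begin{theorem}[Classification]\label{theorem:Classification}
Let the number $d\geq1$ of resources be fixed or part of the input, and let indices be written in unary or in binary.
\begin{enumerate}
\item Satisfiability for $\N^d\PDL$ is \EXP-complete in all cases.
\item Satisfiability for $\N^d\CPDL$ is \EXP-complete if $d=1$, or if $d$ is fixed and indices are unary. It is \TWOEXP-complete in the remaining cases.
\item Satisfiability for $\N^d\IPDL$ and for $\N^d\ICPDL$ is \TWOEXP-complete in all cases.
\end{enumerate}
\end{theorem}
\begin{proof}
The \EXP{} cases are Corollary~\ref{corollary:Exptime}. All \TWOEXP{} upper bounds follow from Theorem~\ref{theorem:Upper}. The matching lower bounds are Theorem~\ref{theorem:Lower} for (2) and Proposition~\ref{proposition:Embedding} for (3).
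\end{proof}

\section{Craig Interpolation}\label{section:Interpolation}

In this section, we prove interpolation for $\N^d\PDL$ (Subsection~\ref{subsection:InterpolationForward}) and extend it to $\N^d\CPDL$ (Subsection~\ref{subsection:InterpolationConverse}). Let $\voc(\varphi)$ be the set of variables and atomic programs in $\varphi$. An \emph{interpolant} for a valid implication $\varphi_1\to\varphi_2$ is a formula $\theta$ of the same logic such that $\voc(\theta)\subseteq\voc(\varphi_1)\cap\voc(\varphi_2)$ and both $\varphi_1\to\theta$ and $\theta\to\varphi_2$ are valid. We use the theorem of \cite{BGH26} that every valid implication of standard $\PDL$ has an interpolant.

Let $h(\chi)\in\N^d$ be the sum of all indices in $\chi$, counted with multiplicity. Then
\begin{equation}\label{equation:Depth}
h(\chi)+m_\delta\leq h(\delta)\quad\text{for each proper subformula $\chi$ of }\delta=\diam{\pi_\delta}^{m_\delta}\psi_\delta.
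\end{equation}
When we write a regular expression as a program, $\top?$ stands for the empty word and $\bot?$ for the empty language.

\subsection{Interpolation without Converse}\label{subsection:InterpolationForward}

We translate into $\PDL$ with one atomic program for each cost, as in \cite[Section 5]{MP26}. The difficulty is that an interpolant in $\PDL$ may iterate transitions of non-zero cost without any bound, which our modalities cannot do. We therefore evaluate it in a Kripke model with a finite supply of resources.

\begin{proposition}\label{proposition:InterpolationForward}
Every valid implication $\varphi_1\to\varphi_2$ of $\N^d\PDL$ has an interpolant.
\end{proposition}
\begin{proof}
Let $H=h(\varphi_1)+h(\varphi_2)$, and take an atomic program $a_w$ for each $a$ and each $w\leq H$. A Kripke model $\Kr$ for these programs gives a model $\Kr^\uparrow$ with the same states and valuation, where $R_a(x,y)=\up\{w\mid x\xrightarrow{a_w}y\}$.

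For subformulas $\chi$ of $\varphi_1$ and $\varphi_2$ we define $\PDL$-formulas $\chi^\flat$. The map fixes variables and commutes with the Boolean connectives, and $\delta^\flat=\diam{\alpha}\psi_\delta^\flat$. Here $\alpha$ is a regular expression for the words obtained from $L(\pi_\delta)$ by replacing each test $\chi?$ by $\chi^\flat?$ and each occurrence of an atomic program $a$ by some $a_w$, so that the subscripts sum to at most $m_\delta$. This language is regular, because an automaton can store the partial sum. By induction and Lemma~\ref{lemma:Runs}, $\Kr,x\Vdash\chi^\flat$ if and only if $\Kr^\uparrow,x\Vdash\chi$. Hence $\varphi_1^\flat\to\varphi_2^\flat$ is valid, and it has an interpolant $\theta$ in $\PDL$.

For a model $\M$, let $\Kr_\M$ be the Kripke model on the pairs $(x,k)$ with $x\in X$ and $\zero\leq k\leq H$. The pair $(x,k)$ satisfies the same variables as $x$, and its transitions are
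\[
(x,k)\xrightarrow{a_w}(y,k-w)\qquad\text{for } w\in R_a(x,y)\text{ with } w\leq k.
\]

\emph{Claim 1. If $\chi$ is a subformula of $\varphi_1$ or $\varphi_2$ and $h(\chi)\leq k\leq H$, then $\Kr_\M^\uparrow,(x,k)\Vdash\chi$ if and only if $\M,x\Vdash\chi$.}

We use induction, and only the case $\chi=\delta$ needs an argument. A move of cost $w$ in $\Kr_\M^\uparrow$ lowers the second component by at most $w$. So by \eqref{equation:Depth}, the inductive hypothesis applies to all proper subformulas of $\delta$ along any run of cost at most $m_\delta$ from $(x,k)$. A witness at $(x,k)$ therefore projects to a witness at $x$. Conversely, since $m_\delta\leq k$, a witness at $x$ lifts to a witness at $(x,k)$ by subtracting the cost of each move from the second component.

\emph{Claim 2. For each subformula $\eta$ of $\theta$ and each $k\leq H$, there is a formula $\eta_k$ of $\N^d\PDL$ with $\voc(\eta_k)\subseteq\voc(\varphi_1)\cap\voc(\varphi_2)$ such that, for all $\M$ and $x$, we have $\Kr_\M,(x,k)\Vdash\eta$ if and only if $\M,x\Vdash\eta_k$.}

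Again we use induction, and only the case $\eta=\diam{\alpha}\xi$ needs an argument. Take an automaton for $L(\alpha)$ with initial state $q_0$ and final state $f$. For states $q,q'$, take a regular expression for the words that lead from $q$ to $q'$ and contain no $a_w$ with $w\neq\zero$. Let $\zeta^k_{q,q'}$ be obtained from it by replacing each $a_\zero$ by $a$ and each test $\chi?$ of $\alpha$ by $\chi_k?$. By the inductive hypothesis, $\zero\in R_{\zeta^k_{q,q'}}(x,y)$ holds if and only if one of these words leads from $(x,k)$ to $(y,k)$ in $\Kr_\M$. By recursion on the sum of the entries of $k$, define
\[
F_{q,k}=\diam{\zeta^k_{q,f}}^\zero\xi_k\ \vee\ \bigvee\diam{\zeta^k_{q,q'}}^\zero\diam{a}^wF_{q'',k-w},
\]
where the disjunction ranges over the transitions $q'\xrightarrow{a_w}q''$ with $\zero\neq w\leq k$. Split each word at its first letter $a_w$ with $w\neq\zero$, if it has one. Induction on $k$ then shows that $F_{q,k}$ holds at $x$ exactly if some word accepted from $q$ leads from $(x,k)$ to a state satisfying $\xi$. So we can take $\eta_k=F_{q_0,k}$. Its vocabulary is as required, because $a_w$ occurs in $\theta$ only if $a$ occurs in both $\varphi_1$ and $\varphi_2$.

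By the two claims, the truth values of $\varphi_1$, $\theta_H$ and $\varphi_2$ at $x$ in $\M$ are those of $\varphi_1^\flat$, $\theta$ and $\varphi_2^\flat$ at $(x,H)$ in $\Kr_\M$. Hence $\theta_H$ is an interpolant.
\end{proof}

\subsection{Eliminating Converse}\label{subsection:InterpolationConverse}

Following \cite{DG96}, we replace converse steps by fresh atomic programs and add finitely many instances of the converse axioms. Here it suffices to impose these instances within a bounded cost from the root.

Let $\chi^\circ$ result from a formula or program $\chi$ by replacing each $a^\smallsmile$ by a fresh atomic program $\bar a$. The \emph{opposite} of a step is given by $a^{\mathrm{op}}=\bar a$ and $(a^\smallsmile)^{\mathrm{op}}=a$. Let $\varphi$ be a formula of $\N^d\CPDL$. For $\delta\in\Dia(\varphi)$ and a state $q$ of $\mathcal{A}_\delta$, choose a regular expression $\pi_q$ for the words accepted from $q$, and put $G_{q,r}=(\diam{\pi_q}^r\psi_\delta)^\circ$. Define
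\[
\mathsf{conv}(\varphi)=\boxm{U_\varphi}^{h(\varphi)}\bigwedge\big(G_{q',r}\to\boxm{\ell^{\mathrm{op}}}^wG_{q,r+w}\big).
\]
Here $U_\varphi$ is the iteration of the union of all $a$ and $\bar a$ with $a\in\voc(\varphi)$. The conjunction ranges over all $\delta\in\Dia(\varphi)$, all transitions $q\xrightarrow{\ell}q'$ of $\mathcal{A}_\delta$ with $\ell$ a step, and all $r,w$ with $r+w\leq m_\delta$. For a tree model $\Tr$, let $\Tr^c$ have the same states and valuation, and the cost sets $R^c_a(x,y)=R_a(x,y)\cup R_{\bar a}(y,x)$. Then for each step $\ell$,
\begin{equation}\label{equation:Closure}
R^c_\ell(x,y)=R_{\ell^\circ}(x,y)\cup R_{\ell^{\mathrm{op}}}(y,x).
\end{equation}

\begin{lemma}\label{lemma:ConverseElimination}
If $\mathsf{conv}(\varphi)$ holds at the root $\rho$ of a tree model $\Tr$, then $\Tr,\rho\Vdash\varphi^\circ$ if and only if $\Tr^c,\rho\Vdash\varphi$.
\end{lemma}
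\begin{proof}
Let $Y$ be the set of nodes whose branch from $\rho$ carries only programs $a$ and $\bar a$ with $a\in\voc(\varphi)$. We show by induction on $\chi\in\Sub(\varphi)$ that
\[
\Tr,x\Vdash\chi^\circ\ \Leftrightarrow\ \Tr^c,x\Vdash\chi\qquad\text{for all $x\in Y$ with }\wt(\rho,x)+h(\chi)\leq h(\varphi).
\]
Only the case $\chi=\delta$ needs an argument. For $\delta^\circ$ we use the automaton $\mathcal{A}_\delta$ with its letters renamed. In either model, a move along a step crosses an edge of the tree that carries some $a$ or $\bar a$ with $a\in\voc(\varphi)$, and it costs at least the vector on that edge. So each node $y$ on a run of cost at most $m_\delta$ from $x$ lies in $Y$ and satisfies $\wt(\rho,y)\leq\wt(\rho,x)+m_\delta\leq h(\varphi)$. At such a node the conjunction in $\mathsf{conv}(\varphi)$ holds in $\Tr$, and by \eqref{equation:Depth} the inductive hypothesis applies to all proper subformulas of $\delta$.

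By \eqref{equation:Closure}, a witness for $\delta^\circ$ at $x$ in $\Tr$ is therefore a witness for $\delta$ in $\Tr^c$. Conversely, let $(x_0,q_0),\dots,(x_k,q_k)$ be a witness for $\delta$ at $x$ in $\Tr^c$, and let $r_j$ be the cost of its part after position $j$. We show $\Tr,x_j\Vdash G_{q_j,r_j}$ by downward induction on $j$. For $j=k$ this holds because $\Tr,x_k\Vdash\psi_\delta^\circ$. Now consider the move from position $j$ to $j+1$, of cost $w$. If it is also a move in $\Tr$, then the statement for $j$ follows from the statement for $j+1$ by the choice of the programs $\pi_q$. Otherwise it is along a step $\ell$, and $w\in R_{\ell^{\mathrm{op}}}(x_{j+1},x_j)$ by \eqref{equation:Closure}. In this case we apply the conjunct $G_{q_{j+1},r_{j+1}}\to\boxm{\ell^{\mathrm{op}}}^wG_{q_j,r_j}$ at $x_{j+1}$. Finally, $G_{q_0,r_0}$ implies $\delta^\circ$, since $q_0=\qin_\delta$ and $r_0\leq m_\delta$.
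\end{proof}

\begin{theorem}[Craig Interpolation]\label{theorem:Interpolation}
For every $d\geq1$, the logics $\N^d\PDL$ and $\N^d\CPDL$ have Craig interpolation.
\end{theorem}
\begin{proof}
For $\N^d\PDL$ this is Proposition~\ref{proposition:InterpolationForward}. Let $\varphi_1\to\varphi_2$ be a valid implication of $\N^d\CPDL$. By Lemma~\ref{lemma:ConverseElimination}, the converse-free implication
\[
\big(\mathsf{conv}(\varphi_1)\wedge\varphi_1^\circ\big)\to\big(\mathsf{conv}(\varphi_2)\to\varphi_2^\circ\big)
\]
holds at the root of every tree model. So it is valid by Lemma~\ref{lemma:Tree}, and it has an interpolant $\theta$ by Proposition~\ref{proposition:InterpolationForward}. The programs $a$ and $\bar a$ can occur in $\theta$ only if $a\in\voc(\varphi_1)\cap\voc(\varphi_2)$.

Now substitute $a^\smallsmile$ for each $\bar a$. This preserves validity and turns $\varphi_i^\circ$ back into $\varphi_i$. It turns $\ell^{\mathrm{op}}$ into the converse of $\ell$. If $q\xrightarrow{\ell}q'$ and a word $u$ is accepted from $q'$, then $\ell u$ is accepted from $q$. Hence each $\mathsf{conv}(\varphi_i)$ becomes valid, and $\theta$ becomes an interpolant for $\varphi_1\to\varphi_2$.
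\end{proof}

\section{Conclusion and Future Research}\label{section:Conclusion}

We determined the complexity of satisfiability for $\NPDL$ and for its extensions by several resources, converse and intersection. Cost bounds leave the complexity of the underlying standard logic unchanged, with one exception. This is converse without intersection and with at least two resources, when indices are binary or the number of resources is part of the input. We also proved Craig interpolation for the logics without intersection.

Several questions remain. We do not know whether, for $d=1$, the exponent of $N$ in Theorem~\ref{theorem:SmallModel} has to grow linearly with $|\varphi|$. Our construction of interpolants makes no attempt to keep them small, and it does not cover intersection. Finally, Proposition~\ref{proposition:Principal} relies mainly on the fact that extending a path cannot lower its cost. This suggests trying the same method on the other quantales of resources proposed in \cite{MP26}.

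\end{document}
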